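\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}

\title{When to Mismatch Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that knows valuations exactly can benefit consumers by hiding products they like. What if it has only forecasts? I study single-product firms and display rules that do not respond to prices. Under mixed logit demand with a common price coefficient, suppose no product's forecast purchase probability exceeds $b\le1/4$ when everything is displayed. Then price responses recover at most the fraction $4b$ of the surplus lost by hiding, so displaying everything is consumer-optimal. This holds for any number of asymmetric firms, any information they hold about forecasts and costs, and all pure, mixed, and correlated equilibria. Optimality fails if $1/4$ is replaced by $0.27$. For symmetric pure equilibria of symmetric covered markets with at least three firms and smooth log-concave forecast errors, I identify the threshold markup above which hiding can help. With independent normal forecasts and errors, it helps exactly when $R^2$ exceeds a cutoff that is at least $1/2$ and tends to $3/4$ as the number of firms grows.
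\end{abstract}

\section{Introduction}

Suppose a platform can forecast how much each consumer will like each product, and decides which products she sees. Should it ever hide one? For a platform that observes valuations exactly, Li (2026) shows that it should, both in monopoly and in symmetric duopoly. Hiding favorites from selected consumers makes demand more sensitive to price, and prices fall by enough to outweigh the worse matches. The construction picks out consumers who will be almost indifferent about the product they are left with. A platform with noisy forecasts cannot pick them out. This paper asks how good the forecasts must be.

An example shows what is at stake. There are many firms with zero costs, and every consumer buys one product. Tastes have a component that the platform knows and a standard logit component that it does not. Each consumer has a predicted favorite, which she buys with probability $s$. The other products look alike to the platform. With everything displayed, the price is about $1/(1-s^2)$. Now hide the predicted favorite from a small fraction of consumers. Per affected consumer, the direct loss is $-\log(1-s)$, and the resulting price cut is worth about $s^2/(1-s^2)^2$. At $s=3/4$, the loss is $1.39$ and the gain is $2.94$. At $s=1/4$, the loss is $0.29$ and the gain is only $0.07$.

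The example considers one policy in one symmetric market. A platform could do much more. It could treat firms unequally, steer consumers toward the firms whose prices respond most, exploit the way one price cut triggers another, or induce firms to randomize. Could some combination of these make hiding worthwhile even with coarse forecasts?

My main result is that it cannot, in any mixed logit oligopoly with single-product firms and a common price coefficient. Suppose that, in an equilibrium with everything displayed, the platform never assigns probability above $b\le1/4$ to a consumer's buying a given product. Then under any price-independent display rule and in any equilibrium, price changes give back at most the fraction $4b$ of the surplus that hiding takes away. Every rule that hides anything therefore harms consumers in aggregate. The number of firms and the distribution of forecasts are arbitrary. Firms may have private costs, may personalize prices, and may play mixed or correlated strategies. The constant is nearly the best possible: hiding can help in a market where no forecast probability exceeds $0.27$.

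In symmetric markets where everyone buys, the boundary can be located exactly, and not only for logit errors. Restrict attention to symmetric rules and symmetric pure equilibria, with at least three firms and smooth log-concave errors. There is a threshold markup that depends only on the error distribution and the number of firms. Below it, displaying everything is optimal for every distribution of forecasts. Above it, hiding helps whenever forecasts have full support and the benchmark equilibrium is strict. With independent normal forecasts and errors, the threshold becomes a cutoff for $R^2$. Hiding never helps unless forecasts explain more than half of the variance in tastes, and with many firms the cutoff approaches three quarters.

What does the platform hide when it does intervene? I answer this for symmetric rules and symmetric pure equilibria of logit markets whose forecast probabilities are at most $3/4$ at the lowest relevant price. An optimal rule removes some number of products from the top of each consumer's predicted ranking and displays all the others. This is the reverse of a shortlist.

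\paragraph{Related literature.}
The closest paper is Li (2026), from which I take the instrument, the timing, and the question. Lee and Li (2026) allow any number of firms, and let the platform personalize search orders and search costs. In both papers the platform observes valuations. Hagiu and Jullien (2011), Armstrong and Zhou (2022), and Condorelli and Szentes (2022) give other settings in which worse matches induce lower prices. To my knowledge, the general optimality theorem and the accuracy thresholds below are new.

Elliott, Galeotti, Koh, and Li (2023) design access and firms' information jointly. Restricting access adds nothing for consumers when that information can be chosen freely. Here it is arbitrary but fixed. Dinerstein, Einav, Levin, and Sundaresan (2018) and Zhou and Zou (2023) study exposure that responds to prices, and the latter also vary the accuracy of the platform's predictions. Such rules reward price cuts directly and are outside my model. The demand systems are the standard ones of Perloff and Salop (1985) and McFadden and Train (2000).

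\section{General Oligopoly}\label{sec:general}

\subsection{Environment}\label{sec:env}

Firms $N=\{1,\dots,n\}$, $n\ge1$, each sell one product at constant marginal cost. Values and prices are measured net of cost, so a price is a nonnegative markup. A consumer with unit demand values product $i$ at $u_i+\sigma\varepsilon_i$. The \emph{forecast} $u=(u_1,\dots,u_n)$ has an arbitrary distribution with finite mean. The errors are i.i.d.\ mean-zero Gumbel with unit scale, and only the consumer observes them. Either there is an outside option worth $\sigma\varepsilon_0$, in which case I write $o=1$, or the market is \emph{covered} and $o=0$.

A state $\omega$, drawn from a standard Borel space independently of the errors, records the forecast, the costs, and all signals. Firm $i$'s information is a $\sigma$-field $\mathcal F_i$ that includes its own cost. Trivial information gives uniform pricing. Other choices give personalized pricing or private costs.

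The platform first commits to a \emph{matching}, which is a measurable set $S(\omega)\subseteq N$ of displayed products, nonempty if the market is covered. It can randomize through $\omega$, but it cannot respond to a firm's deviation. Each firm then chooses an $\mathcal F_i$-measurable price $p_i$, and the consumer picks her best displayed option. Given $\omega$, she buys product $i$ with the \emph{forecast probability}
\[
s_i=\frac{\mathbf 1\{i\in S\}\,e^{(u_i-p_i)/\sigma}}{o+\sum_{j\in S}e^{(u_j-p_j)/\sigma}}.
\]
Consumer surplus is
\[
CS(S,p)=\sigma\,\E\log\Big(o+\sum_{j\in S}e^{(u_j-p_j)/\sigma}\Big).
\]
\emph{Full matching} is $S\equiv N$.

In an \emph{equilibrium}, each firm's price almost surely maximizes its expected profit given $\mathcal F_i$. This covers mixed and correlated equilibria: add to $\omega$ signals that are independent of the original state. Doing so preserves every equilibrium of the original model.

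A firm that is displayed with positive conditional probability can earn a positive profit. Its price therefore satisfies the first-order condition
\begin{equation}\label{eq:foc}
\E\big[s_i(s_i-m_i)\mid\mathcal F_i\big]=0,\qquad m_i:=1-\sigma/p_i.
\end{equation}
Thus $m_i$ is the sales-weighted mean of $s_i$, and $p_i>\sigma$. A firm charges more when its sales come from consumers who were likely to buy from it.

\subsection{Coarse Forecasts Make Full Matching Optimal}

Fix an equilibrium $p$ of full matching. In this subsection $s_i$ and $m_i$ refer to that equilibrium, and $s_0=1-\sum_{i\in N}s_i$. For a matching $S$, let $h=\sum_{i\in N\setminus S}s_i$ be the probability that the product the consumer would have bought is hidden. The \emph{direct loss} is the loss at unchanged prices,
\[
L(S)=CS(N,p)-CS(S,p)=-\sigma\,\E\log(1-h).
\]

\begin{theorem}[Optimality of Full Matching]\label{thm:main}
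Let $P$ be any equilibrium of any matching $S$.
\begin{enumerate}
\item[(a)] If $\max_{i\in N}s_i\le b$ almost surely and $b\le1/4$, then
\[
CS(S,P)\le CS(N,p)-(1-4b)L(S).
\]
The inequality is strict if $S\ne N$ with positive probability.
\item[(b)] If $\max_{i\in N}p_i\le4\sigma/3$ almost surely, then
\[
CS(S,P)\le CS(N,p)+4\sigma\Pr\Big(\max_{i\in N}s_i>1/4\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) says that full matching is the unique consumer-optimal matching. If forecast probabilities are at most $5\%$, at least $80\%$ of the direct loss survives the price response. Part (b) shows that rare violations of the bound permit only small gains.

The difficulty is that $S$ is arbitrary and the equilibrium $P$ cannot be computed. I use only the first-order conditions, before and after the intervention, of the firms that cut their prices. Suitable multiples of these conditions bound the change in surplus state by state. Because a firm's multipliers depend only on its own two prices, the argument is unaffected by what firms know or how they randomize.

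\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $\sigma=1$. On the event that firm $i$ is displayed with conditional probability zero, reset $P_i$ to $p_i$. Almost surely this changes no displayed price, and now $P_i>1$. Define
\[
y_i=e^{p_i-P_i},\qquad Z=s_0+\sum_{i\in S}s_iy_i,\qquad
s_i'=\mathbf 1\{i\in S\}\frac{s_iy_i}{Z},\qquad m_i'=1-\frac1{P_i}.
\]
The $s_i'$ are the new forecast probabilities, and $CS(S,P)-CS(N,p)=\E\log Z$. Call firm $i$ a \emph{cutter} if $P_i<p_i$. For a cutter, set
\[
\lambda_i=2(1+m_i),\qquad \mu_i=\lambda_i\Big(y_i+(y_i-1)\frac{m_i'}{m_i}\Big),
\]
\[
A_i=\mu_is_i(s_i-m_i)-\lambda_is_i'(s_i'-m_i').
\]
For other firms set $A_i=0$. Under either hypothesis of the theorem, $0<m_i\le1/4$, so the multipliers are bounded. They are $\mathcal F_i$-measurable, as is the event that $i$ is a cutter. Condition \eqref{eq:foc} in the two equilibria gives $\E A_i=0$. Hence
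\[
CS(S,P)-CS(N,p)=\E\,T,\qquad T:=\log Z+\sum_{i\in N}A_i.
\]

\begin{lemma}\label{lem:key}
In any state where $s_i\le b$ and $m_i\le b$ for all $i\in N$, with $b\le1/4$,
\[
T\le(1-4b)\log(1-h),
\]
strictly if $h>0$. In any state where $m_i\le1/4$ for all $i\in N$, $T\le4$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:key}. In part (a), \eqref{eq:foc} gives $m_i\le b$, so taking expectations proves the claim. For part (b), use $T\le0$ where $\max_{i\in N}s_i\le1/4$ and $T\le4$ elsewhere.
\end{proof}

\subsection{The Bound Is Nearly Sharp}

\begin{proposition}\label{prop:sharp}
With or without an outside option, there is a market with finitely many consumer types and uniform prices such that full matching has an equilibrium in which every product's forecast probability is at most $0.27$, and another matching has an equilibrium with strictly higher consumer surplus.
\end{proposition}

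The construction, in Appendix~\ref{app:sharp}, relies on asymmetry. Hiding a product sends its likely buyers to specialist firms with high markups. These newcomers have no attachment to the specialists, who respond by cutting prices. The cuts then spread along a chain of competitors, which roughly doubles their value to consumers.

\section{Symmetric Oligopoly}\label{sec:sym}

\subsection{Environment}

Now let prices be uniform, costs zero, and the forecast $u$ exchangeable with finite mean. As in Li (2026), I restrict attention to matchings that are symmetric under relabeling of firms and to symmetric pure-strategy equilibria. A matching and equilibrium are \emph{consumer-optimal} if no other such pair gives higher consumer surplus.

In Sections~\ref{sec:thr} and~\ref{sec:ex}, the market is covered, $n\ge3$, and the errors need not be Gumbel. Product $i$ is worth $u_i+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d.\ and independent of $u$. Their density $g$ is positive and log-concave on $\mathbb R$, with a bounded continuous derivative. Write $\bar G$ for the survival function and $\psi=-g'/g$, which is nondecreasing.

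For a forecast $u$ and a nonempty set $S$, let $I$ be the best product in $S$. Define
\[
W_S(u)=\E[u_I+\varepsilon_I\mid u],\qquad M_S(u)=\E[\psi(\varepsilon_I)\mid u].
\]
The first is match quality. Since $\E[\psi(\varepsilon_i);\varepsilon_i>z]=g(z)$, the second is the sum of the displayed firms' absolute demand slopes at equal prices. Summing first-order conditions shows that in any symmetric equilibrium,
\begin{equation}\label{eq:cover}
p=1/\E M_S(u),\qquad CS=\E W_S(u)-p.
\end{equation}
Suppose full matching has a symmetric equilibrium, with price $p^*$. Call it \emph{strict} if $p^*$ is a firm's unique best response and the second derivative of profit there is negative.

\subsection{A Threshold for Mismatching}\label{sec:thr}

Hiding products lowers $W$ and may raise $M$. Define $\bar p$ by the least cost at which it can raise $M$:
\begin{equation}\label{eq:pbar}
\bar p^{\,2}=\inf\left\{\frac{W_N(u)-W_S(u)}{M_S(u)-M_N(u)}:\ u\in\mathbb R^n,\ \varnothing\ne S\subset N,\ M_S(u)>M_N(u)\right\}.
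\end{equation}
This number depends only on $g$ and $n$.

\begin{theorem}[Threshold Markup]\label{thm:thr}
The threshold satisfies $0<\bar p<\infty$.
\begin{enumerate}
\item[(a)] If $p^*\le\bar p$, full matching is consumer-optimal. If $p^*>\bar p$, no matching raises consumer surplus by more than $(p^*-\bar p)^2/p^*$.
\item[(b)] If $p^*>\bar p$, the forecast has full support, and the full-matching equilibrium is strict, then full matching is not consumer-optimal.
\end{enumerate}
\end{theorem}

So under the conditions of part (b), the distribution of forecasts matters only through the benchmark markup. To locate $\bar p$, let
\[
a_k=\E\,\psi\Big(\max_{i\le k}\varepsilon_i\Big),\qquad
\theta(z)=\frac{g(z)}{\bar G(z)},\qquad e(z)=\E[\varepsilon_i-z\mid\varepsilon_i>z].
\]
By \eqref{eq:cover}, $1/a_n$ is the markup that the forecast errors alone would generate.

\begin{proposition}\label{prop:lower}
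If $\lambda>0$ and $e(z)+\lambda\theta(z)\ge\lambda a_{n-1}$ for every $z$, then $\bar p^{\,2}\ge\lambda$. In particular, $\bar p\ge\sqrt2/a_n$ whenever $a_ne(z_0)\ge2$, where $z_0$ is a mode of $g$.
\end{proposition}

The last condition holds for all large $n$ if $\psi$ is unbounded above. In that case, hiding cannot help unless the predictable part of tastes raises the markup by more than $41\%$. Both results are proved in Appendix~\ref{app:thr}.

\subsection{Logit and Normal Errors}\label{sec:ex}

\begin{corollary}[Logit Errors]\label{cor:logit}
For Gumbel errors with scale $\sigma$, $\bar p=\tau_n\sigma$, where
\[
\tau_n^2=\min_{2/n<h<1}\frac{-(n-1)\log(1-h)}{h(nh-2)}.
\]
\end{corollary}

\begin{proof}
Let $H_S=\sum_{i\in S}s_i^2$ at equal prices when $S$ is displayed, and let $h$ be the hidden probability. Then $M_S=(1-H_S)/\sigma$ and $W_N-W_S=-\sigma\log(1-h)$. Moreover, $H_N\le h^2+(1-h)^2H_S$ and $H_S\ge1/(n-1)$, so
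\[
H_N-H_S\le h^2-\frac{h(2-h)}{n-1}=\frac{h(nh-2)}{n-1}.
\]
Equality holds when one product is hidden and the others have equal forecasts. Substitute in \eqref{eq:pbar}.
\end{proof}

The threshold can be checked without estimating price effects. By \eqref{eq:cover}, $1-\sigma/p^*=\E H_N$, and $\E H_N$ is the average probability that the forecast assigned to the product actually bought. Call this the hit rate. The rounded cutoffs are as follows.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Number of firms & 3 & 5 & 10 & $\infty$\\
\midrule
Markup $\tau_n$ & 2.69 & 1.99 & 1.74 & 1.57\\
Hit rate $1-1/\tau_n$ & 0.63 & 0.50 & 0.42 & 0.36\\
\bottomrule
\end{tabular}
\end{center}

With normal errors, we can hold tastes fixed and vary only what the platform knows.

\begin{theorem}[Normal Errors]\label{thm:normal}
Let the $u_i$ be i.i.d.\ normal with variance $R^2\in(0,1)$, and let the $\varepsilon_i$ be normal with variance $1-R^2$. For each $n\ge3$ there is $\rho_n\in[1/2,1)$ such that full matching is consumer-optimal if and only if $R^2\le\rho_n$. Moreover, $\rho_n\to3/4$ as $n\to\infty$.
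\end{theorem}

The proof is in Appendix~\ref{app:normal}. Whether mismatching helps thus depends on the quality of the platform's data, even though the distribution of valuations is the same for every $R^2$.

\subsection{Consumer-Optimal Matching}

Return to the Gumbel errors of Section~\ref{sec:env}, with any number of firms and with or without an outside option.

\begin{theorem}[Only Favorites Are Hidden]\label{thm:opt}
Suppose that under full matching at the common price $\sigma$, almost surely no product's forecast probability exceeds $3/4$. Then a consumer-optimal matching exists. For any such matching and its price $p$, there is $w\in[0,1]$ such that the displayed set almost surely maximizes
\begin{equation}\label{eq:index}
(1-w)\log\Big(o+\sum_{i\in S}e^{(u_i-p)/\sigma}\Big)-w\sum_{i\in S}s_i(s_i-m),\qquad m=1-\sigma/p,
\end{equation}
where the $s_i$ are the forecast probabilities given $S$. Almost surely, every hidden product has a strictly higher forecast than every displayed product.
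\end{theorem}

The platform thus chooses a single number for each consumer: how many predicted favorites to remove. The introductory example with $s=3/4$ shows that this number is sometimes positive. A product that the consumer is unlikely to want still offers some chance of a good match, and it makes her less attached to the leading product. So if a stronger product is worth displaying, a weaker one is too. The proof is in Appendix~\ref{app:opt}.

\section{Discussion and Conclusion}

\paragraph{Scope.}
Theorem~\ref{thm:main} concerns aggregate consumer surplus. It assumes single-product firms and a common price coefficient, and I make no such claim for a platform that can sort consumers by price sensitivity. Its best constant lies between $0.25$ and $0.27$, and I have not determined it exactly. The results of Section~\ref{sec:sym} do not cover asymmetric matchings or mixed equilibria.

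\paragraph{Conclusion.}
Hiding a product costs the consumer a good match whether or not the platform has predicted her behavior well. The price reduction, however, depends on the accuracy of that prediction. In the markets studied here, the resulting gain does not merely shrink as forecasts get worse. It disappears at a substantial level of accuracy. Below that level, requiring the platform to display everything costs consumers nothing.

\appendix
\section*{Appendix}

Appendix~\ref{app:A} proves Lemma~\ref{lem:key}, gives a condition under which first-order conditions suffice for equilibrium, and proves Proposition~\ref{prop:sharp}. Appendix~\ref{app:B} proves the results for symmetric markets. With Gumbel errors I set $\sigma=1$ throughout.

\section{General Oligopoly}\label{app:A}

\subsection{The State-by-State Inequality}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: The multipliers.} Fix a cutter and drop its index. We have $1<P<p\le4/3$. Let $x=p-P$, $\delta=y-1$, and $\Delta=m-m'=x/(pP)$. Since $e^x-1\le x/(1-x/2)\le x/(1-x/p)=p^2\Delta$,
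\begin{equation}\label{eq:delta}
\Delta\le\delta\le\frac{\Delta}{(1-m)^2}\le2\Delta\le2m.
\end{equation}
It follows that
\begin{equation}\label{eq:mu1}
\mu m-\lambda ym'=\lambda(m\delta+\Delta)\ge2(1+m)(1-m+m^2)\delta\ge2\delta.
\end{equation}
The definition of $\mu$ can be rewritten as
\begin{equation}\label{eq:mu2}
\mu=\lambda(1+2\delta-\delta\Delta/m)\le\lambda y^2.
\end{equation}
Also $\delta(1+m'/m)\le2(m-m')(m+m')/m\le2m$, so
\begin{equation}\label{eq:mu3}
\mu\le2(1+m)(1+2m).
\end{equation}

These bounds give the lemma's last claim. Indeed, $\log Z\le1/3$. Each cutter has $\mu(1-m)\le3$ and $\lambda m'\le5/8$, so $A_i\le3s_i+5s_i'/8$. Thus $T<4$. From now on, suppose $s_i\le b$ and $m_i\le b$ for all $i\in N$.

\emph{Step 2: Hidden cutters.} By \eqref{eq:mu3}, $\mu(1-4m)\le2$. The affine inequality $\mu(s-m)\le2s$ therefore holds at $s=1/4$. It also holds at $s=0$, and hence in between. So a hidden cutter has $A\le2s^2$, and together the hidden cutters contribute at most $2h\min\{h,b\}$.

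\emph{Step 3: Displayed cutters.} Put $r=y/Z$, so that $s'=sr$. By \eqref{eq:mu1},
\begin{equation}\label{eq:shown}
A\le s\big[s(\mu-\lambda r^2)+\lambda m'(r-y)\big]-2s\delta.
\end{equation}
Let $\gamma$ be the sum of $s_i\delta_i$ over displayed cutters. By \eqref{eq:delta} and the definition of $Z$,
\begin{equation}\label{eq:gamma}
0\le\gamma\le2b(1-h),\qquad Z\le1-h+\gamma.
\end{equation}

\emph{Step 4: The case $Z\le1$.} Here $r\ge y$, so $\mu\le\lambda r^2$ by \eqref{eq:mu2}. Since $s(r-y)=s'(1-Z)$, \eqref{eq:shown} gives $A\le\kappa s'(1-Z)-2s\delta$, where $\kappa=2b(1+b)<1$. Writing $J(Z)=\log Z+\kappa(1-Z)$, we obtain
\[
T\le J(Z)-2\gamma+2h\min\{h,b\}.
\]
The function $J$ is concave, and $0<J'(1-h)\le1/(1-h)$. By \eqref{eq:gamma},
\[
J(Z)-2\gamma\le J(1-h)+\gamma\,\frac{2h-1}{1-h}\le J(1-h)+2b(2h-1)_+.
\]
Consequently,
\[
T\le\log(1-h)+2b\big[(1+b)h+h\min\{h/b,1\}+(2h-1)_+\big].
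\]
It suffices to show that the bracket is at most $2h+h^2+2h^3/3$, because this is at most $-2\log(1-h)$, strictly so for $h>0$.

For $h\le b$, the bracket is at most $2h+h^2$, because $(1-b)(1-h/b)\ge0$. For $b\le h\le1/2$, it equals $2h+bh\le2h+h^2$. For $h\ge1/2$, we need $bh\le(1-h)^2+2h^3/3$. The right side is at least $(1-h)^2+h^2/3\ge1/4$, so this holds too.

\emph{Step 5: The case $Z>1$.} I claim that the bracket in \eqref{eq:shown} is at most $Z-1$. Let $d=y-r>0$. If $\mu\le\lambda r^2$, the bracket is nonpositive. Otherwise use $s\le1/4$, equation \eqref{eq:mu2}, and $r^2\ge2r-1=1+2\delta-2d$. The bracket is then at most
\[
\frac\lambda4\Big(2d-\frac{\delta\Delta}m\Big)-\lambda m'd
=(1+m)(1-2m')d-\frac{1+m}{2m}\,\delta\Delta
\le(1+\Delta)d-2\delta\Delta.
\]
On the other hand, $Z-1=d/r\ge d(2-r)=d(1-\delta+d)$. By \eqref{eq:delta}, the bracket minus $Z-1$ is at most
\[
d(\Delta+\delta-d)-2\delta\Delta\le\frac{(\Delta+\delta)^2}4-2\delta\Delta\le\delta^2-2\delta\Delta\le0.
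\]
This proves the claim. Summing over firms and using $\log Z<Z-1\le\gamma-h$,
\[
T<2(Z-1)-2\gamma+2bh\le-2h+2bh\le-3h/2.
\]
Finally, $Z>1$ and \eqref{eq:gamma} imply $h<(1-h)/2$, so $h<1/3$. Therefore
\[
-3h/2\le-h/(1-h)\le\log(1-h)\le(1-4b)\log(1-h).\qedhere
\]
\end{proof}

\subsection{Sufficiency of the First-Order Condition}

\begin{lemma}\label{lem:suff}
Under any matching, suppose a firm charging a uniform price $p$ has positive sales, satisfies \eqref{eq:foc}, and has forecast probability at most $\beta=4/5$ almost surely. Then $p$ is a best response.
\end{lemma}

\begin{proof}
\emph{Price increases.} At any price $q\ge p$, the firm's forecast probability $s$ remains at most $\beta$. Let $\nu_1$ and $\nu_2$ be its first two sales-weighted moments at $q$. If $q$ is a critical point of profit, then $q=1/(1-\nu_1)$, and the second derivative of profit has the sign of
\[
-1+\nu_1-2\nu_1^2+2\nu_2\le-1+\tfrac{13}5\nu_1-2\nu_1^2<0.
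\]
So the derivative of profit is negative just above $p$ and cannot return to zero.

\emph{Price cuts.} Consider $P=p-x>0$, and put $\delta=e^x-1$ and $m=1-1/p\le\beta$. Demand is multiplied by the sales-weighted mean, taken at $p$, of $e^x/(1+s\delta)$. This function is convex in $s\in[0,\beta]$, and $s$ has mean $m$. The logarithm of the profit ratio is therefore at most
\[
f(x)=\log(P/p)+x+\log\big(1+(\beta-m)\delta\big)-\log(1+\beta\delta).
\]
We have $f(0)=0$. Since $e^x\ge1+\beta\delta$,
\[
f'(x)\le1-\frac1P-\frac{m}{1+(\beta-m)\delta}.
\]
This is nonpositive if $P\le1$. If $P>1$, then $x<4$, and it is nonpositive provided that $(P-1)(5-p)\delta\le5x$. Now $(P-1)(5-p)\le4(1-x/4)^2$. Also $\delta/x\le(1-x/4)^{-2}$, by comparing power series and using $4^k\le(k+1)(k+1)!$. Hence $f\le0$.
\end{proof}

\subsection{A Market in Which Hiding Helps}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
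Let $b=0.27$. Take finitely many types with positive masses, and assign each a strictly positive vector of choice probabilities with product entries at most $b$. Let $\E_i$ denote the average over types weighted by firm $i$'s sales. Set $m_i=\E_is_i$ and $p_i=1/(1-m_i)$. Choose the forecasts to generate the assigned probabilities at $p$. By Lemma~\ref{lem:suff}, $p$ is a full-matching equilibrium.

\emph{The effect of a small intervention.} Write $\Gamma_k=\E[s_k(s_k-1+1/p_k)]$, and let $x_i$ be a cut in $p_i$. At the benchmark, $\partial CS/\partial x_i=\E s_i$ and
\[
\frac{\partial\Gamma_k}{\partial x_i}=(\E s_i)\Big(\mathbf 1\{k=i\}(1-m_i+m_i^2)-\E_i[s_k(2s_k-m_k)]\Big).
\]
So the equations $\sum_k\lambda_k\,\partial\Gamma_k/\partial x_i=\partial CS/\partial x_i$ read
\begin{equation}\label{eq:adj}
(1-m_i+m_i^2)\lambda_i=1+\E_i\sum_k\lambda_ks_k(2s_k-m_k).
\end{equation}
Since $|2s_k-m_k|\le0.54$ and $1-m_i+m_i^2\ge0.75$, this system is a contraction in the maximum norm. The Jacobian of $\Gamma$ is therefore nonsingular. The solution satisfies $|\lambda_i|<5$ and is continuous in the coefficients.

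Now hide one product from one type with probability $\alpha$. Let $s$ and $s'$ be that type's probabilities before and after at prices $p$, and let $h$ be the hidden probability. For small $\alpha$, the implicit function theorem gives nearby prices with $\Gamma=0$. They form an equilibrium by Lemma~\ref{lem:suff}, since $b/(1-b)<4/5$. The derivative of consumer surplus at $\alpha=0$ is the type's mass times
\[
B=\log(1-h)+\sum_k\lambda_k\big[s_k(s_k-m_k)-s_k'(s_k'-m_k)\big].
\]
It remains to make $B$ positive. We may allow zero probabilities while doing so. Mixing each vector slightly with the uniform distribution over all alternatives, including any outside option, preserves both $B>0$ and the bound $b$.

\emph{The market.} There are $K\ge3$ specialist firms and $K+1$ groups of four firms each. For small $\eta>0$, the types are as follows, with masses given before normalization.
\begin{itemize}
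\item For each $\ell=1,\dots,K$, a type of mass $\eta^{-2\ell}$ puts probability $\eta$ on each firm in group $\ell$ and $1/4-\eta$ on each firm in group $\ell+1$.
\item For each specialist, a type of mass one puts $b$ on that specialist and $(1-b)/3$ on each of three firms in group 1.
\item A target type of mass $\eta$ puts $b$ on one firm in group 1 and $(1-b)/K$ on each specialist.
\end{itemize}
Hide the group-1 firm from the target type, and let $\eta\to0$.

For $\ell\le K$, the share of group $\ell$'s sales that comes from type $\ell$ tends to one, so these firms have $m_i\to0$. By \eqref{eq:adj}, their multipliers tend to a common value $\lambda^{(\ell)}$, with
\[
\lambda^{(\ell)}=1+\lambda^{(\ell+1)}/2\qquad(\ell<K).
\]
Since $|\lambda^{(K)}|\le5$, we have $\lambda^{(1)}\to2$ as $K\to\infty$. Each specialist has $m_i\to b$, and by \eqref{eq:adj} its multiplier tends to
\[
\Lambda=\frac1{1-b}+\frac23(1-b)\lambda^{(1)}.
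\]
Thus $B$ tends to $\log(1-b)+\lambda^{(1)}b^2+\Lambda[b^2-b(2-b)/K]$. As $K\to\infty$, this tends to
\[
\log(1-b)+b^2\Big(2+\frac1{1-b}+\frac43(1-b)\Big)>-0.3148+0.3166>0.
\]
Choose $K$ large and then $\eta$ small.
\end{proof}

\section{Symmetric Oligopoly}\label{app:B}

\subsection{The Threshold}\label{app:thr}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
It suffices to show that adding a product $j$ to a nonempty set $S$ never lowers $W_S+\lambda M_S$. Let $I$ be the best product in $S$, and let $z=u_I+\varepsilon_I-u_j$. The consumer switches to $j$ when $\varepsilon_j>z$. Conditioning on the errors in $S$, the change in $W_S+\lambda M_S$ is
\[
\E\Big[\bar G(z)\big(e(z)+\lambda\theta(z)-\lambda\psi(\varepsilon_I)\big)\Big].
\]
Now $\psi(\varepsilon_I)\le\psi(\max_{i\in S}\varepsilon_i)$. The right side is nondecreasing in each error, whereas $\bar G(z)$ is nonincreasing in each. Such functions of independent variables have nonpositive covariance (Harris 1960). Hence
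\[
\E[\bar G(z)\psi(\varepsilon_I)]\le a_{|S|}\,\E\bar G(z)\le a_{n-1}\,\E\bar G(z),
\]
and the hypothesis makes the change nonnegative.

For $z\ge z_0$, the density is nonincreasing, so $\bar G(z+t)\ge\bar G(z)-tg(z)$ for $t\ge0$. Integrating gives $e(z)\theta(z)\ge1/2$. For $z\le z_0$, log-concavity gives $e(z)\ge e(z_0)$. Therefore
\begin{equation}\label{eq:min}
e(z)+\lambda\theta(z)\ge\min\{\sqrt{2\lambda},\,e(z_0)\}\qquad\text{for all }z.
\end{equation}
Taking $\lambda=2/a_n^2$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
By \eqref{eq:min}, every small $\lambda$ satisfies Proposition~\ref{prop:lower}, so $\bar p>0$. For finiteness, take $u=(t,0,\dots,0)$ and $S=N\setminus\{1\}$. Then $M_S=a_{n-1}>0$, while $M_N\to\E\psi(\varepsilon_1)=0$ as $t\to\infty$.

(a) A matching with price $p\ge p^*$ cannot raise consumer surplus. If $p<p^*$, then \eqref{eq:cover} and \eqref{eq:pbar} bound its gain by
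\[
p^*-p-\bar p^{\,2}\Big(\frac1p-\frac1{p^*}\Big)=(p^*-p)\Big(1-\frac{\bar p^{\,2}}{pp^*}\Big).
\]
This is negative if $p^*\le\bar p$. It is always at most $(p^*-\bar p)^2/p^*$, because $p+\bar p^{\,2}/p\ge2\bar p$.

(b) By \eqref{eq:pbar} and continuity, there are a set $S$ and a ball $U$ of forecasts on which $W_N-W_S<p^{*2}(M_S-M_N)$. In particular $M_S>0$, so $|S|\ge2$. Relabel the firms uniformly at random. If the relabeled forecast lies in $U$, display the relabeled $S$ with probability $\alpha$. Otherwise display everything. This matching is symmetric. Let $p(\alpha)$ be the price given by \eqref{eq:cover}. The derivative of consumer surplus at $\alpha=0$ is
\[
\E\Big[\mathbf 1\{u\in U\}\big(p^{*2}(M_S-M_N)-(W_N-W_S)\big)\Big]>0.
\]

We must check that $p(\alpha)$ is an equilibrium. A firm that charges $q$ has demand $D_0(x)+\alpha D_1(x)$, where $x=q-p(\alpha)$. Both functions are twice continuously differentiable. As $x\to\infty$, both $xD_0(x)$ and $xD_1(x)$ tend to zero, because values are integrable and a rival is always displayed. So as $\alpha\to0$, profit converges to full-matching profit uniformly on $[0,\infty)$, and locally in $C^2$. By strictness, for small $\alpha$ every best response lies in a fixed interval around $p^*$ on which profit is strictly concave. The critical point $p(\alpha)$ is therefore the best response.
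\end{proof}

\subsection{Normal Errors}\label{app:normal}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Let $a_n$ and $\bar p_n$ refer to standard normal errors. Then $\psi(z)=z$, and $a_n$ is the expected maximum of $n$ standard normals. Up to a common constant, valuations are i.i.d.\ standard normal, so $p^*=1/a_n$. Demand is positive and log-concave in own price, because marginals of log-concave functions are log-concave (Pr\'ekopa 1973). The equilibrium thus exists and is strict. The threshold is $\sqrt{1-R^2}\,\bar p_n$. By Theorem~\ref{thm:thr}, the stated equivalence holds with
\[
\rho_n=1-\frac1{a_n^2\bar p_n^{\,2}}<1.
\]
It remains to show that $a_n^2\bar p_n^{\,2}\ge2$ and $a_n^2\bar p_n^{\,2}\to4$.

\emph{Lower bounds.} For the standard normal, $e(z)=\theta(z)-z$ and $\theta'=\theta e$. The function $e+\lambda\theta$ tends to infinity at both ends of the line. At its minimizer, $\theta e=1/(1+\lambda)$. Its minimum is therefore at least $2\sqrt{\lambda/(1+\lambda)}$. By Proposition~\ref{prop:lower},
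\[
\lambda(1+\lambda)a_{n-1}^2\le4\quad\Longrightarrow\quad\bar p_n^{\,2}\ge\lambda.
\]
Since $a_n\to\infty$, this gives $\liminf a_n^2\bar p_n^{\,2}\ge4$.

For $\lambda=2/a_n^2$, the condition is $(a_n^2+2)a_{n-1}^2\le2a_n^4$. It holds whenever $a_n^2\ge2$. The tabulated values (Harter 1961) of $a_2,\dots,a_8$ are
\[
0.5642,\quad0.8463,\quad1.0294,\quad1.1630,\quad1.2672,\quad1.3522,\quad1.4236.
\]
So $a_n^2\ge2$ for $n\ge8$. For $n=3,\dots,7$, the two sides of the condition are approximately $(0.86,1.03)$, $(2.19,2.25)$, $(3.55,3.66)$, $(4.88,5.16)$, and $(6.15,6.69)$. Hence $a_n^2\bar p_n^{\,2}\ge2$ for all $n\ge3$.

\emph{Upper bound.} Let $a=a_{n-1}$, $u=(a/2,0,\dots,0)$, and $S=N\setminus\{1\}$. Put $Y=\max_{i\in S}\varepsilon_i$ and $z=Y-a/2$. Define
\[
D=\Pr(\varepsilon_1>z)\ge1/n,\qquad V=\E(\varepsilon_1-z)_+=W_N-W_S.
\]
Then $M_S-M_N=\E[Y-\varepsilon_1;\,\varepsilon_1>z]=aD/2-V$.

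Fix $\eta\in(0,1/2)$. Since $e(z)\le1/z$ for $z>0$, the event $Y\ge(1-\eta)a$ contributes at most $D/((1/2-\eta)a)$ to $V$. Since $a^2\sim2\log n$, its complement has probability at most
\[
\exp\big(-(n-1)\bar G((1-\eta)a)\big)=\exp\big(-n^{2\eta-\eta^2+o(1)}\big).
\]
As $\E(\varepsilon_1-z)^2=O(a^2)$, Cauchy--Schwarz shows that the complement contributes $o(D/a)$. Letting $\eta\to0$ gives $\limsup aV/D\le2$. Thus, for large $n$, \eqref{eq:pbar} yields
\[
\bar p_n^{\,2}\le\frac{V/D}{a/2-V/D}\le\frac{4+o(1)}{a^2}.
\]
Since $a_n/a\to1$, the proof is complete.
\end{proof}

\subsection{Consumer-Optimal Matching}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Step 1: A relaxed problem.} Maximize consumer surplus over symmetric matchings and common prices $p\in[1,4]$, subject to
\[
\Gamma:=\E\sum_{i\in S}s_i(s_i-m)\le0,\qquad m=1-1/p.
\]
Full matching at $p=4$ is feasible, because forecast probabilities are nonincreasing in the common price. It strictly dominates any equilibrium with $p>4$ or with no sales. Every other equilibrium is feasible by \eqref{eq:foc}.

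The conditional probabilities of the displayed sets given $u$ form a weak-$*$ compact set. The integrands in $CS$ and $\Gamma$ vary continuously with $p$ in $L^1$. So an optimum exists, and it has positive sales. At any optimum $\Gamma=0$. Otherwise $p>1$, and a slightly lower price would be feasible and better. By symmetry, every firm satisfies \eqref{eq:foc}.

Fix an optimum, with value $CS^o$. At its price, the attainable pairs $(CS,\Gamma)$ form a convex set that misses the quadrant $\{CS>CS^o,\ \Gamma<0\}$. By separation, the optimum maximizes $(1-w)CS-w\Gamma$ for some $w\in[0,1]$. Choosing uniformly among the maximizers of \eqref{eq:index} is a symmetric matching. Hence the optimal displayed set maximizes \eqref{eq:index} almost surely.

\emph{Step 2: The optimum is an equilibrium.} Let $H_S=\sum_{i\in S}s_i^2$ and $Q_S=\sum_{i\in S}s_i$. If $w=0$, then $S=N$. If $w>0$, comparing $S$ with $N$ in \eqref{eq:index} gives $H_S-mQ_S\le H_N-mQ_N$, and $Q_S\le Q_N$. In both cases,
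\[
H_S\le H_N\le(3/4)^2+(1/4)^2<(4/5)^2.
\]
By Lemma~\ref{lem:suff}, $p$ is an equilibrium. So the relaxed problem and the original problem have the same solutions.

\emph{Step 3: Only favorites are hidden.} Suppose $i\in S$, $j\notin S$, and $u_j\le u_i$. Write $s=s_i<1$, $H=H_S$, $s_0=1-Q_S$, and $t=se^{u_j-u_i}\le s$. Removing $i$ lowers the logarithm in \eqref{eq:index} by $-\log(1-s)$. It lowers the sum by $sX/(1-s)^2$, where
\[
X=s(1+H)-2H-ms_0(1-s).
\]
Since removal is not an improvement,
\[
wX\le(1-w)\,\frac{-(1-s)^2\log(1-s)}s\le1-w.
\]
Adding $j$ raises the logarithm by $\log(1+t)$. It raises the sum by $tX'/(1+t)^2$, where
\[
X'=t(1-H)-2H-ms_0(1+t).
\]
Since addition is not an improvement,
\[
wX'\ge(1-w)\,\frac{(1+t)^2\log(1+t)}t\ge1-w.
\]
The last inequality requires $w>0$. But $X'<X$, so the two inequalities contradict each other.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

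Armstrong, M., and J. Zhou. 2022. ``Consumer Information and the Limits to Competition.'' \emph{American Economic Review} 112: 534--577.

Condorelli, D., and B. Szentes. 2022. ``Buyer-Optimal Platform Design.'' Working paper.

Dinerstein, M., L. Einav, J. Levin, and N. Sundaresan. 2018. ``Consumer Price Search and Platform Design in Internet Commerce.'' \emph{American Economic Review} 108: 1820--1859.

Elliott, M., A. Galeotti, A. Koh, and W. Li. 2023. ``Matching and Information Design in Marketplaces.'' Cambridge Working Papers in Economics 2313.

Hagiu, A., and B. Jullien. 2011. ``Why Do Intermediaries Divert Search?'' \emph{RAND Journal of Economics} 42: 337--362.

Harris, T. E. 1960. ``A Lower Bound for the Critical Probability in a Certain Percolation Process.'' \emph{Proceedings of the Cambridge Philosophical Society} 56: 13--20.

Harter, H. L. 1961. ``Expected Values of Normal Order Statistics.'' \emph{Biometrika} 48: 151--165.

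Lee, J., and W. Li. 2026. ``Buyer-Optimal Search and Oligopoly Pricing.'' arXiv:2612.31792.

Li, W. 2026. ``How to Mismatch Consumers.'' arXiv:2611.29502.

McFadden, D., and K. Train. 2000. ``Mixed MNL Models for Discrete Response.'' \emph{Journal of Applied Econometrics} 15: 447--470.

Perloff, J. M., and S. C. Salop. 1985. ``Equilibrium with Product Differentiation.'' \emph{Review of Economic Studies} 52: 107--120.

Pr\'ekopa, A. 1973. ``On Logarithmic Concave Measures and Functions.'' \emph{Acta Scientiarum Mathematicarum} 34: 335--343.

Zhou, B., and T. Zou. 2023. ``Competing for Recommendations: The Strategic Impact of Personalized Product Recommendations in Online Marketplaces.'' \emph{Marketing Science} 42: 360--376.

\endgroup
\end{document}
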